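# What Does Noise Do to a Convex Optimization Curve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a constant step size $\eta\le 1.75/L$ on a convex $L$-smooth function is known to have a convex optimization curve. We determine what becomes of this curve, in expectation, when the gradients carry unbiased noise of variance at most $\sigma^2$. In the same range of step sizes, no step makes more expected progress than any earlier step, up to $O(\eta^2L\sigma^2)$, and the expected squared gradient norm never exceeds an earlier value by more than $O(\eta L\sigma^2)$. Both errors are of optimal order, and neither depends on the dimension, the initialization, or the number of steps in between. We then characterize all possible expected curves, in unrestricted dimension and up to absolute constant factors in $L$ and $\sigma$. They are the sums of a noise-free gradient descent curve and a slowly varying sequence of bounded lower oscillation. In particular, the worst-case distance from a convex curve over $N\ge2$ steps is $\Theta(\eta\sigma^2\log(1+\eta LN))$.

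## 1 Introduction

Let $f$ be a convex $L$-smooth function on $\mathbb R^d$, or on a separable real Hilbert space. Starting from a point $x_0$, stochastic gradient descent (SGD) with constant step size $\eta$ computes
$$x_{n+1}=x_n-\eta\big(\nabla f(x_n)+\xi_n\big),\qquad \mathbb E[\xi_n\mid \xi_0,\dots,\xi_{n-1}]=0,\qquad \mathbb E\|\xi_n\|^2\le\sigma^2. \tag{1}$$
Nothing else is assumed about the noise. We call $a_n=\mathbb Ef(x_n)$ the *expected optimization curve*, and $\Delta_n=a_n-a_{n+1}$ the *progress* at step $n$.

Barzilai, Shamir and Zamani (2025) asked when the curve is convex, meaning that $\Delta_n$ is non-increasing. Convexity makes a plateau trustworthy: once progress has become slow, it stays slow. For $\sigma=0$ they proved convexity when $\eta\le1.75/L$, showed that it can fail for each $\eta\in(1.75/L,2/L)$, and proved that the gradient norms are non-increasing. Noise destroys both properties.

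**Example 1.** Take $f(x)=\frac L2x^2$, $x_0=0$, $\eta<2/L$, and independent $\xi_n=\pm\sigma$. Then
$$a_n=\frac{\eta\sigma^2}{2(2-\eta L)}\Big(1-(1-\eta L)^{2n}\Big).$$
This curve is concave, and its progress rises from $-\frac12\eta^2L\sigma^2$ to $0$. The expected squared gradient rises from $0$ to $\eta L\sigma^2/(2-\eta L)$. If the noise is switched off at a late time, a long plateau is followed by a drop of at least about $\eta\sigma^2/4$.

One might expect much worse from a general convex function. Adding noise to the known proof loses $O(\eta^2L\sigma^2)$ at every step, so a comparison of steps $m$ and $n$ loses an amount proportional to $n-m$. Comparing SGD with the noise-free trajectory does not help either. The two can drift a distance $\eta\sigma\sqrt n$ apart, and converting distances into function values brings in the size of the gradient, which may be arbitrarily larger than the noise.

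We show that these errors do not accumulate. For every $\eta\le1.75/L$ and **all** $m\le n$,
$$\Delta_n\le\Delta_m+C\eta^2L\sigma^2,\qquad \mathbb E\|\nabla f(x_n)\|^2\le\mathbb E\|\nabla f(x_m)\|^2+C\eta L\sigma^2,$$
where $C$ is an absolute constant (Theorems 1 and 2). Example 1 is therefore the worst case for both inequalities, up to a constant.

We then answer the broader question of which curves can occur. For fixed $\eta\le1.75/L$, let $\mathcal S(L,\sigma)$ be the set of all expected curves, and let $\mathcal S(L',0)$ be the set of noise-free curves of convex $L'$-smooth functions with the same step size. Let $\mathcal R(\varepsilon)$ be the set of sequences that change by at most $\eta L\varepsilon$ per step, and whose average over each window exceeds their minimum over that window by at most $\varepsilon$. Theorems 3 and 4 give absolute constants $c,C>0$ such that
$$\mathcal S(L,0)+\mathcal R(c\eta\sigma^2)\ \subseteq\ \mathcal S(L,\sigma)\ \subseteq\ \mathcal S(CL,0)+\mathcal R(C\eta\sigma^2). \tag{2}$$
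These inclusions concern entire infinite sequences and have no additive error. The noise-free curve on the right can be taken convex, and in general belongs to a function other than $f$.

Most related work on individual iterates of SGD bounds the suboptimality at one given time. A logarithmic factor is familiar there (Shamir and Zhang, 2013; Harvey et al., 2019; Zamani and Glineur, 2023; Liu and Zhou, 2024; Kornowski and Shamir, 2026), and Grimmer and Shen (2026) obtain exact worst-case bounds for smooth functions. Our question concerns how the values at different times constrain one another, and we do not assume that $f$ has a minimizer. Hieu (2025) shows that deterministic relative errors in the gradient can break exact convexity at arbitrarily small step sizes. The problem of prescribing a whole convergence curve was studied for GMRES by Greenbaum, Pták and Strakoš (1996), and for noise-free gradient flow by Siegel and Wojtowytsch (2023). We credit specific techniques where we use them.

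## 2 Preliminaries

Replacing $f(x)$ by $f(\sqrt\eta\,x)$ and $x_n$ by $x_n/\sqrt\eta$ preserves the curve and multiplies squared gradient norms by $\eta$. In all proofs we may therefore take the step size to be $1$, with smoothness constant and variance bound
$$\lambda=\eta L,\qquad\varepsilon=\eta\sigma^2.$$
The letter $C$ denotes absolute constants, which may change from line to line.

A convex $\lambda$-smooth function satisfies (Nesterov, 2018, Theorem 2.1.5)
$$\frac1{2\lambda}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\lambda2\|y-x\|^2. \tag{3}$$
Hence $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\frac1\lambda\|\nabla f(x)-\nabla f(y)\|^2$ (cocoercivity), and $x\mapsto x-\nabla f(x)$ is nonexpansive for $\lambda\le2$. We also need a converse, whose version for finite sets is due to Taylor, Hendrickx and Glineur (2017).

**Lemma 1** (Azagra, Le Gruyer and Mudarra, 2018, Theorem 2.4). *Let $x_\alpha,v_\alpha$ be any family of vectors in a Hilbert space and let $f_\alpha\in\mathbb R$. Suppose that for all $\alpha,\beta$,*
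$$\langle v_\alpha,x_\alpha-x_\beta\rangle-\frac1{2\lambda}\|v_\alpha-v_\beta\|^2\ge f_\alpha-f_\beta .$$
*Then some convex $\lambda$-smooth function satisfies $f(x_\alpha)=f_\alpha$ and $\nabla f(x_\alpha)=v_\alpha$ for all $\alpha$.*

The effect of noise will be measured by a discrete version of *bounded lower oscillation* (Coifman and Rochberg, 1980).

**Definition 1.** For a real sequence $b$, let
$$\|b\|_{\rm BLO}=\sup_I\Big(\frac1{|I|}\sum_{i\in I}b_i-\min_{i\in I}b_i\Big),$$
where $I$ ranges over finite intervals of indices. We write $b\in\mathcal R(\delta)$ if $\|b\|_{\rm BLO}\le\delta$ and $|b_{n+1}-b_n|\le\eta L\delta$ for all $n\ge0$.

The quantity $\|b\|_{\rm BLO}$ is subadditive and is at most $\sup b-\inf b$.

The average of a convex sequence over a window is at most the mean of its two end values. This is the Hermite–Hadamard inequality. An approximate version of it does not force uniform closeness to a convex function (Nikodem, Riedel and Sahoo, 2007). The next lemma shows what it does force.

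**Lemma 2.** *Suppose that $h\ge0$ and that, whenever $n\ge m+2$,*
$$\frac1{n-m-1}\sum_{m<i<n}a_i\le\frac{a_m+a_n}2+h. \tag{4}$$

*(i) For $k\ge1$, put $\rho_m(k)=\frac2{k(k+1)}\sum_{i=1}^k(a_{m+i}-a_m-2h)$. Then $a_{m+K}-a_m-2h\ge K\rho_m(k)$ for all $K>k$.*

*(ii) The sequence $(a_n)_{n\ge0}$ has a greatest convex minorant $\varphi$. The difference $b=a-\varphi\ge0$ satisfies $b_0=0$ and $\|b\|_{\rm BLO}\le2h$. Moreover, $\varphi_{n-1}-2\varphi_n+\varphi_{n+1}=0$ whenever $b_n>0$.*

*Proof.* Inequality (4) on $[m,m+k+1]$ reads $a_{m+k+1}-a_m-2h\ge(k+1)\rho_m(k)$. Substituting this into the definition gives $\rho_m(k+1)\ge\rho_m(k)$, and (i) follows. Note that we used (4) only inside $[m,m+K]$.

By (i), the affine sequence $a_0+n\rho_0(1)$ is a minorant, so $\varphi$ exists. If $b_0>0$, we could raise $\varphi_0$. If $b_n>0$ and the second difference of $\varphi$ at $n$ were positive, we could raise $\varphi_n$. Both would contradict maximality.

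We claim that
$$\sum_{i=s+1}^t(b_i-b_s-2h)\le0\qquad\text{for all }s<t.$$
Let $q$ be the first zero of $b$ after $s$, or $q=\infty$ if there is none. Since $\varphi$ is affine on $[s,q]$, the sequence $b$ satisfies (4) there. Suppose the sum is positive for some $t<q$. If $q<\infty$, then (i) applied to $b$ gives $b_q>b_s+2h$, which is impossible. If $q=\infty$, then (i) and the positivity of $b$ after $s$ give $b_n\ge\delta(n-s)_+$ for all $n$ and some $\delta>0$. This contradicts the maximality of $\varphi$.

The claim thus holds for $t<q$. It holds for $t=q$ because $b_q=0$. For $t>q$ it follows by induction on $t-s$, restarting at $q$ and using $b_q\le b_s$.

Inequality (4) is symmetric under time reversal, and $b_0=0$. The same argument therefore gives $\sum_{i=t}^{s-1}(b_i-b_s-2h)\le0$ for $t<s$. Taking $s$ to be a minimizer of $b$ on $I$ proves (ii). ∎

## 3 Stochastic Gradient Descent

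Our first theorem says that the expected curve is convex up to a remainder controlled by the noise alone.

**Theorem 1.** *Let $f$ be convex and $L$-smooth, and run (1) with $\eta\in(0,1.75/L]$. The expected curve has a greatest convex minorant $\varphi$. This minorant is non-increasing, $\varphi_0=a_0$, and*
$$a-\varphi\in\mathcal R(10^4\eta\sigma^2).$$
*In particular, $\Delta_n\le\Delta_m+C\eta^2L\sigma^2$ for all $m\le n$.*

*Proof.* We treat two time scales separately. Step 2 proves (4) on all windows, and Step 3 compares individual steps at distance $O(1/\lambda)$. Step 4 combines the two.

**Step 1: consecutive iterates.** Write
$$g_n=\nabla f(x_n),\quad d_n=g_n-g_{n+1},\quad G_n=\mathbb E\|g_n\|^2,\quad D_{i,j}=\mathbb E\|g_i-g_j\|^2,\quad D_n=D_{n,n+1},$$
$$B(j,i)=\mathbb E\big[f(x_j)-f(x_i)-\langle g_i,x_j-x_i\rangle\big],\qquad p_n=B(n+1,n),\qquad q_n=B(n,n+1).$$
These quantities are finite because the iterates are square integrable. By (3),
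$$B(j,i)\ge \frac{D_{i,j}}{2\lambda}\ge\frac27D_{i,j}.$$
Let $\nu_n=-\mathbb E\langle g_{n+1},\xi_n\rangle=\mathbb E\langle\nabla f(x_n-g_n)-g_{n+1},\xi_n\rangle$. Smoothness gives $|\nu_n|\le\lambda\varepsilon$. The definitions of $p_n$ and $q_n$ give
$$\Delta_n=G_n-p_n=\tfrac12(G_n+G_{n+1}-D_n)+q_n-\nu_n. \tag{5}$$
Since $0\le p_n\le\frac\lambda2(G_n+\varepsilon)$ by (3), we have
$$G_n-\tfrac\lambda2(G_n+\varepsilon)\le\Delta_n\le G_n,\qquad G_n\le8\Delta_n+4\lambda\varepsilon. \tag{6}$$
Using (5) and $B(n+2,n)=G_n+\mathbb E\langle g_n,g_{n+1}\rangle-\Delta_n-\Delta_{n+1}$, we obtain two expressions for the second difference of the curve:
$$\Delta_n-\Delta_{n+1}=p_n+2q_n+p_{n+1}-D_n-2\nu_n=B(n+2,n)+q_n-p_n-\nu_n. \tag{7}$$

Put $\gamma_n=\Delta_n-\Delta_{n+1}+2\lambda\varepsilon$ and $e_n=p_n-\frac27D_n\ge0$. The first expression, the second expression, and their average give respectively
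$$\gamma_n\ge p_n+p_{n+1}-\tfrac37D_n\ge p_{n+1}-\tfrac12p_n, \tag{8}$$
$$\gamma_n\ge\tfrac27\,\mathbb E\|d_n+d_{n+1}\|^2-e_n, \tag{9}$$
$$\gamma_n\ge\tfrac27\,\mathbb E\|d_{n+1}+\tfrac12d_n\|^2+\tfrac12e_{n+1}\ge0. \tag{10}$$
For (10) we used $\|d'\|^2+\|d+d'\|^2=2\|d'+\frac12d\|^2+\frac12\|d\|^2$. Inequality (10) is the combination found by Barzilai et al. (2025), with the noise and one slack term retained.

Let $U,V,W$ be the root mean square norms of $d_{n+1}+\frac12d_n$, $d_{n+2}+\frac12d_{n+1}$ and $d_{n+1}+d_{n+2}$. Add twice (10) at $n$ to (9) and (10) at $n+1$. The terms $e_{n+1}$ cancel, leaving
$$2U^2+V^2+W^2\le7(\gamma_n+\gamma_{n+1}).$$
The vector $d_n$ is the combination of these three vectors with coefficients $2,4,-4$. By Cauchy–Schwarz, $D_n\le(2U+4V+4W)^2\le34(2U^2+V^2+W^2)$. The first inequality in (8) now gives
$$p_n\le\gamma_n+\tfrac37D_n\le103(\gamma_n+\gamma_{n+1}). \tag{11}$$

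**Step 2: inequality (4) holds with $h=400\varepsilon$.** For $k=n-m\ge1$, let
$$Q(m,n)=(k-1)(a_m+a_n)-2\sum_{m<i<n}a_i.$$
We prove $Q(m,n)\ge-800(k-1)\varepsilon$ by induction on $k$. The case $k=1$ is trivial, and $k=2$ follows from $\gamma_m\ge0$. For $k\ge3$,
$$Q(m,n)=Q(m+1,n-1)+(k-1)(\Delta_m-\Delta_{n-1}),$$
so we may assume $\Delta_m<\Delta_{n-1}$. Then $\Gamma=\sum_{i=m}^{n-2}\gamma_i\le2\lambda\varepsilon(k-1)$. Summing $p_{i+1}\le\frac12p_i+\gamma_i$ and using (11), we get
$$\sum_{i=m}^{n-2}p_i\le2p_m+2\Gamma\le208\,\Gamma\le728(k-1)\varepsilon. \tag{12}$$

Next we compare each iterate with both ends of the window. Comparing with an earlier iterate is the device used by Shamir and Zhang (2013). Here one of the two comparison points depends on future noise. On every run,
$$\sum_{i=m}^{n-1}\langle x_i-x_{i+1},x_m+x_n-2x_i\rangle=-\sum_{i=m}^{n-1}\|x_i-x_{i+1}\|^2.$$
Take expectations, write $M=\sum_{i=m}^{n-1}\xi_i$, and use $G_i=\Delta_i+p_i$. The result is
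$$\sum_{i=m}^{n-1}\big(B(m,i)+B(n,i)\big)=Q(m,n)+\sum_{i=m}^{n-1}\big(p_i+\mathbb E\|\xi_i\|^2\big)+\mathbb E\langle M,x_n\rangle.$$
The left side is at least $B(n,n-1)=p_{n-1}$.

To bound the last term, let $y_m=x_m$ and $y_{i+1}=y_i-\nabla f(y_i)$. Nonexpansiveness and unbiasedness give $\mathbb E\|x_{i+1}-y_{i+1}\|^2\le\mathbb E\|x_i-y_i\|^2+\varepsilon$. Also, $y_n$ is determined by $x_m$, and $\mathbb E\|M\|^2\le k\varepsilon$. Hence
$$\mathbb E\langle M,x_n\rangle=\mathbb E\langle M,x_n-y_n\rangle\le k\varepsilon.$$
Together with (12), this gives $Q(m,n)\ge-728(k-1)\varepsilon-2k\varepsilon\ge-800(k-1)\varepsilon$.

**Step 3: short windows.** Let $\tau=\max\{1,\lfloor1/(3\lambda)\rfloor\}$, so that $\frac16\le\lambda\tau\le2$. We claim that
$$\Delta_n\le\Delta_m+4\lambda\varepsilon\qquad\text{for }m\le n\le m+\tau. \tag{13}$$
For $\tau=1$ this follows from (10), so assume $\tau\ge2$, in which case $\lambda\tau\le\frac13$. Let $D^*$ be the maximum of $D_{u,v}$ over $m\le u\le v\le n$. For $u<v$ in this range and $k=v-u$, cocoercivity gives
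$$\frac{D_{u,v}}\lambda\le\sum_{i=u}^{v-1}\mathbb E\langle g_u-g_v,g_i\rangle+\sqrt{D_{u,v}\,k\varepsilon}.$$
We have $2\mathbb E\langle g_u-g_v,g_i\rangle=G_u-G_v+D_{v,i}-D_{u,i}\le G_u-G_v+D^*$. The square root is at most $D_{u,v}/(2\lambda)+\lambda k\varepsilon/2$. Since $\lambda k\le\frac13$, it follows that
$$G_u-G_v\ge3D_{u,v}-D^*-\lambda\varepsilon.$$
This also holds for $u=v$. Choose $(u,v)$ attaining $D^*$, and add the inequalities for $(m,u)$, $(u,v)$ and $(v,n)$. The terms $D^*$ cancel, so $G_n\le G_m+3\lambda\varepsilon$ whenever $0\le n-m\le\tau$.

Finally, $q_m\ge D_m/2$ because $\lambda\le1$. For $m<n\le m+\tau$, equation (5) therefore yields
$$\Delta_m\ge\tfrac12(G_m+G_{m+1})-\lambda\varepsilon\ge G_n-4\lambda\varepsilon\ge\Delta_n-4\lambda\varepsilon.$$

**Step 4: combining the scales.** By Step 2 and Lemma 2, $\varphi$ exists and $b=a-\varphi$ satisfies $b_0=0$ and $\|b\|_{\rm BLO}\le800\varepsilon$. Put $s_n=\varphi_n-\varphi_{n+1}$, so that $b_{n+1}-b_n=s_n-\Delta_n$.

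Suppose $b_{n+1}-b_n=4\lambda\varepsilon+t$ with $t>0$. Then $b_{n+1}>0$, so $s_{n+1}=s_n$, and (13) gives $b_{n+2}-b_{n+1}\ge t$. Continuing inductively, always comparing with $\Delta_n$, we find that $b$ increases by at least $t$ per step on $[n,n+\tau]$. Its average there exceeds its minimum by at least $t\tau/2$. Thus $t\le1600\varepsilon/\tau\le9600\lambda\varepsilon$.

Suppose instead that $b_{n+1}-b_n=-4\lambda\varepsilon-t$ with $t>0$. Then $b_n>0$, so $n\ge1$ and $s_{n-1}=s_n$, and (13) gives $b_n-b_{n-1}\le-t$. Continuing backwards shows that $n>\tau$ and that $b$ decreases by at least $t$ per step on $[n-\tau,n]$. Again $t\le9600\lambda\varepsilon$.

Hence $|s_n-\Delta_n|\le10^4\lambda\varepsilon$ and $b\in\mathcal R(10^4\varepsilon)$. Since $s_n$ is non-increasing, $\Delta_n\le\Delta_m+2\cdot10^4\lambda\varepsilon$ for all $m\le n$.

It remains to show that $\varphi$ is non-increasing. Convexity of $f$ gives
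$$\mathbb E\|x_{n+1}-x_0\|^2\le\mathbb E\|x_n-x_0\|^2-2(a_n-a_0)+G_n+\varepsilon.$$
Summing and using (6), we get $2\sum_{n<N}(a_n-a_0)+8(a_N-a_0)\le8N\varepsilon$. So $a_n$ does not tend to $+\infty$, as it would if its convex minorant increased anywhere. ∎

For $\sigma=0$, Theorem 1 recovers the convexity theorem of Barzilai et al. (2025). Their counterexample shows that it fails for every $\eta\in(1.75/L,2/L)$. Example 1 shows that the order $\eta^2L\sigma^2$ is optimal. We have not tried to optimize the numerical constants.

The proof also quantifies how far a plateau can be trusted.

**Corollary 1.** *In the setting of Theorem 1, suppose that the average of $a_{m+1},\dots,a_{m+k}$ is at least $a_m-\delta$. Then for all $K>k$,*
$$a_m-a_{m+K}\le\frac{2K}{k+1}\big(\delta+800\eta\sigma^2\big).$$

*Proof.* Apply Lemma 2(i) with $h=400\varepsilon$, noting that $\rho_m(k)\ge-2(\delta+2h)/(k+1)$. ∎

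Thus, if the expected curve stays flat for $k$ steps, it can fall by only $O(\eta\sigma^2)$ during the next $k$ steps, however large $k$ is. This is the order of the drop in Example 1.

We turn to the gradient norms, whose monotonicity is equally stable.

**Theorem 2.** *In the setting of Theorem 1, for all $m\le n$,*
$$\mathbb E\|\nabla f(x_n)\|^2\le\mathbb E\|\nabla f(x_m)\|^2+C\eta L\sigma^2.$$

*Proof.* By (5) and (8),
$$G_{n+1}=\Delta_{n+1}+p_{n+1}\le\Delta_{n+1}+\gamma_n+\tfrac12p_n=\tfrac12(G_n+\Delta_n)+2\lambda\varepsilon.$$
Theorem 1 and (6) give $\Delta_n\le G_m+K\lambda\varepsilon$ for $n\ge m$, where $K=2\cdot10^4$. Induction on $n$ now gives $G_n\le G_m+(K+4)\lambda\varepsilon$. ∎

Example 1 again shows that the error has optimal order. If $f$ is bounded below, averaging Theorem 2 over $m<n$ and using (6) gives
$$\mathbb E\|\nabla f(x_n)\|^2\le\frac{8\,(f(x_0)-\inf f)}{\eta n}+C\eta L\sigma^2.$$
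Ghadimi and Lan (2013) prove a bound of this form for a randomly selected iterate, without convexity. Under convexity, it holds for every iterate $n\ge1$.

## 4 Which Curves Can Occur?

Theorem 1 places two restrictions on the remainder. We now show that, up to a constant factor, there are no others.

**Theorem 3.** *Let $\eta\in(0,1.75/L]$ and $c=10^{-6}$. Let $\omega$ be the curve of noise-free gradient descent with step size $\eta$ on a convex $L$-smooth function, and let $b\in\mathcal R(c\eta\sigma^2)$. There exist a convex $L$-smooth function $f$ on a Hilbert space, an initial point, and independent zero-mean vectors $\xi_n$ with $\|\xi_n\|\le\sigma$, such that on every run of (1),*
$$f(x_n)=\omega_n+b_n\qquad\text{for all }n\ge0.$$

As in the lower bounds of Harvey et al. (2019) and Grimmer and Shen (2026), each step excites fresh coordinates. To obtain a prescribed curve, we choose the decay rates of these coordinates from the level sets of $b$.

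*Proof.* By taking a sum of functions of separate variables, we may assume $\omega=0$. If $\sigma=0$, then $b$ is constant and the claim is trivial. Otherwise, extend $b$ to $\mathbb Z$ by $b_{-n}=b_n$. This at most doubles $\|b\|_{\rm BLO}$: on $[-m,n]$ with $0\le m\le n$, the minimum is that of $[0,n]$, and each term from $[0,n]$ appears at most twice.

Put $\mu=\lambda/2<1$. After dividing $b$ by $16c\varepsilon$, we have on $\mathbb Z$
$$\|b\|_{\rm BLO}\le\tfrac18,\qquad|b_{n+1}-b_n|\le\mu.$$
We will produce the values $b_n/192$ with $\|\xi_n\|^2=50$. Replacing $f(x)$ by $A^2f(x/A)$ and $\xi_n$ by $A\xi_n$, where $A^2=3072c\varepsilon$, then proves the theorem, because $50A^2\le\varepsilon$.

**The trajectory.** For integers $\ell$ and $k$, let $r_\ell(k)\in[0,\infty]$ be the distance from $k$ to $\{j:b_j<\ell\}$. Set
$$h_k=\lfloor b_k\rfloor,\qquad\mu_k=\min\Big\{\mu,\frac1{2r_{h_k}(k)}\Big\}.$$
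For $i\ge0$, define arrays $X_i,V_i$ indexed by $\mathbb Z\times\{1,2\}$. They vanish for $k>i$, and for $k\le i$,
$$X_i(k,1)=(1-\mu_k)^{i-k},\qquad V_i(k,1)=\mu_kX_i(k,1),$$
$$X_i(k,2)=7(1-\mu)^{i-k},\qquad V_i(k,2)=\mu X_i(k,2).$$
With $w_t=\min\{\mu^2,t^{-2}\}$, we have the elementary bounds
$$\mu_k^2(1-\mu_k)^t\le w_t,\qquad\sum_{t\ge0}w_t\le3\mu,\qquad\sum_{t\ge d}w_t\le\frac2d\quad(d\ge1). \tag{14}$$
Thus $V_i\in\ell^2$. Moreover, $X_{i+1}=X_i-V_i+E_{i+1}$, where $E_k$ has entries $1$ and $7$ at $(k,1)$ and $(k,2)$ and vanishes elsewhere. In particular, $X_i-X_0\in\ell^2$.

The main estimate is that for all $i,j\ge0$,
$$\langle V_i,X_i-X_j\rangle-\frac1{2\lambda}\|V_i-V_j\|^2\ge\frac{b_i-b_j}{192}. \tag{15}$$
To prove it, let $d=|i-j|\ge1$ and $\theta=\min\{1,\mu d\}$. We split the left side into three contributions.

**The second block.** The vectors $Z_i=X_i(\cdot,2)$ all have the same squared norm, which is at least $49/(2\mu)$. Also $\langle Z_i,Z_j\rangle=(1-\mu)^d\|Z_i\|^2$. This block therefore contributes
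$$\frac\mu4\|Z_i-Z_j\|^2\ge\frac{49}4\big(1-(1-\mu)^d\big)\ge6\theta.$$

**Negative terms of the first block.** In $\|V_i-V_j\|^2$, the $d$ coordinates with $\min(i,j)<k\le\max(i,j)$ contribute at most $\sum_{t<d}w_t\le3\mu\theta$. The older coordinates contribute at most $\theta^2\sum_tw_t\le3\mu\theta$. After division by $2\lambda=4\mu$, the loss is at most $\frac32\theta$.

A term $V_i(k,1)\big(X_i(k,1)-X_j(k,1)\big)$ can be negative only if $k\le j<i$, and then its absolute value is at most $d\,w_{i-k}$. By (14), these terms lose at most $\min\{3\mu d,2\}\le3\theta$ in total.

**Positive terms of the first block.** Fix an integer $\ell$ with $h_j<\ell<h_i$, and let $r=r_\ell(i)$. Since $b_j<\ell$ and $b_i\ge\ell+1$, we have $1/\mu\le r\le d$.

The minimum of $b$ on $[i-r,i+r]$ is below $\ell$. By Markov's inequality, at most $(2r+1)/8$ indices in this interval have $b_k\ge\ell+1$. There are at least $(r+1)/2$ integers in $[i-r/2,i]$, and all of them have $b_k\ge\ell$. So at least $r/4$ of them have $h_k=\ell$.

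For each such $k$ we have $r_\ell(k)\in[r/2,3r/2]$, hence $\mu_k\in[\frac1{3r},\frac1r]$ and $X_i(k,1)\ge\frac12$. Furthermore, $X_j(k,1)\le\frac34X_i(k,1)$. Indeed, if $j<i$ then $j<k$ and $X_j(k,1)=0$, while if $j>i$ the ratio is $(1-\mu_k)^d\le e^{-1/3}$. Each such $k$ therefore contributes at least $1/(48r)$ to the inner product, and the level $\ell$ contributes at least $1/192$.

Different levels use different coordinates. The number of levels is $(h_i-h_j-1)_+$, which is at least $b_i-b_j-2\theta$. For $\theta=1$ this follows from the definition of $h$, and for $\theta<1$ it follows from $b_i-b_j\le\theta$.

Altogether, the left side of (15) is at least $(b_i-b_j-2\theta)/192+6\theta-\frac92\theta$. This proves (15).

**The function and the noise.** A sequence of signs $S=(S_k)_{k\ge1}$ acts on arrays by multiplying both coordinates $(k,\cdot)$ by $S_k$. It fixes the coordinates with $k\le0$, so $SX_0=X_0$. Consider the triples
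$$\big(S(X_i-X_0),\ SV_i,\ b_i/192\big)$$
over all $i\ge0$ and all $S$. For two triples with the same signs, the hypothesis of Lemma 1 is (15). Each coordinate on which the signs differ adds $2V_i(X_j-V_j/\lambda)$, evaluated at that coordinate, to the left side. This amount is nonnegative because all decay rates are at most $\lambda$.

Lemma 1 therefore gives a single convex $\lambda$-smooth function interpolating all the triples. Choose independent uniform signs, $x_0=0$, and $\xi_n=-S_{n+1}E_{n+1}$. By induction, $x_n=S(X_n-X_0)$, so $f(x_n)=b_n/192$ on every run. ∎

Over a finite horizon, only finitely many points and gradients occur. Restricting $f$ to their span gives a finite-dimensional example.

Theorems 1 and 3 together determine how far noise can push a curve from convexity.

**Corollary 2.** *For $\eta\in(0,1.75/L]$ and $N\ge2$, with absolute implied constants,*
$$\sup_{a\in\mathcal S(L,\sigma)}\ \inf_{\psi\text{ convex}}\ \max_{0\le n\le N}|a_n-\psi_n|=\Theta\big(\eta\sigma^2\log(1+\eta LN)\big).$$

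*Proof.* For the upper bound, take $b=a-\varphi\ge0$ from Theorem 1. For $n\le\tau$ we have $b_n\le C\lambda n\varepsilon$ and $\lambda n\le2$, which suffices. For $n>\tau$ we use the suffix averaging argument of Shamir and Zhang (2013). Let $A_j$ be the average of $b_j,\dots,b_n$. Then $A_0\le C\varepsilon$ and
$$A_{j+1}-A_j=\frac{A_j-b_j}{n-j}\le\frac{C\varepsilon}{n-j}.$$
Therefore $b_n\le A_{n-\tau}+C\lambda\tau\varepsilon\le C\varepsilon(1+\log(n/\tau))\le C\varepsilon\log(1+\lambda n)$.

For the lower bound, let $K=\lfloor N/2\rfloor$ and $u_n=-\log(1+\lambda|n-K|)$. This sequence changes by at most $\lambda$ per step. Given an interval $I$, put $R=1+\max_{i\in I}|i-K|$. Since $\lambda\le2$,
$$u_i-\min_Iu\le\log2+\log\frac R{1+|i-K|}\qquad(i\in I).$$
Using $\sum_{t=1}^R\log(R/t)\le R$, the last term has average at most $1$ if $K\notin I$, and at most $2$ if $K\in I$. Hence $u\in\mathcal R(3)$, and Theorem 3 shows that $c\varepsilon u/3$ is an expected curve. Comparing the indices $0,K,2K$, its distance from any convex sequence is at least $\frac{c\varepsilon}6\log(1+\lambda K)$. Finally, $K\ge N/3$. ∎

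One gap remains between Theorems 1 and 3. The first produces a convex sequence, whereas the second requires an actual gradient descent curve. These are different classes: when $\eta L$ is small, noise-free progress cannot slow down abruptly. The following theorem closes the gap and completes the proof of (2).

**Theorem 4.** *In the setting of Theorem 1, we can write $a=\omega+b$, where $b\in\mathcal R(C\eta\sigma^2)$ and $\omega$ is the curve of noise-free gradient descent with step size $\eta$ on some convex $CL$-smooth function on a Hilbert space. The sequence $\omega$ is convex and non-increasing. If $\eta L\le1/128$, the function can be taken on $\mathbb R$.*

The proof is in Appendix A. It smooths the corners of the convex minorant without letting the corrections accumulate. For $\eta L>1/128$, we simply show that every convex non-increasing sequence is a noise-free curve at smoothness $2/\eta$. The additional information in Theorem 4 therefore concerns small step sizes.

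## 5 Conclusion and Discussion

For convex $L$-smooth objectives and constant step sizes up to $1.75/L$, the convexity of the optimization curve and the monotonicity of the gradient norm both survive unbiased noise of bounded variance, in expectation. The resulting errors in the progress and in the squared gradient norm do not grow with time, and a one-dimensional quadratic attains their order. Up to absolute constants in $L$ and $\sigma$, the expected curves are exactly the noise-free curves plus the remainders of Definition 1.

Several questions remain. We do not know whether Theorem 4 holds with $L$ in place of $CL$. The construction in Theorem 3 uses a dimension that grows with the horizon and a noise distribution that changes with time, so fixed dimension or identically distributed noise may allow fewer curves. It would also be useful to have similar descriptions for individual runs and for varying step sizes.

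## A Proof of Theorem 4

We first show how to turn an approximate bound on the decay of progress into an exact one.

**Lemma 3.** *Let $\varphi$ be convex and non-increasing, with $s_n=\varphi_n-\varphi_{n+1}$. Suppose that $0<\kappa\le\frac1{32}$, $\beta\ge0$, and*
$$s_m-s_{m+k}\le\kappa k\,s_m+\beta\qquad\text{for all }m,k\ge0. \tag{16}$$
*Then there is a sequence $\psi$, with $t_n=\psi_n-\psi_{n+1}\ge0$, such that for all $n$,*
$$(1-16\kappa)t_n\le t_{n+1}\le t_n,\qquad|t_n-s_n|\le5\beta,\qquad0\le\psi_n-\varphi_n\le3\beta/\kappa.$$

*Proof.* Put $\rho=1-16\kappa$. Call a sequence $\psi\ge\varphi$ *admissible* if $(1+\rho)\psi_n\ge\rho\psi_{n-1}+\psi_{n+1}$ for all $n\ge1$, that is, if $t_n\ge\rho t_{n-1}$. The constant sequence $\varphi_0$ is admissible, and pointwise infima preserve admissibility. Let $\psi$ be the least admissible sequence.

We have $\psi_0=\varphi_0\ge\psi_1$, so $t_n\ge0$ for all $n$. If $\psi_n>\varphi_n$, then $t_n=\rho t_{n-1}$, since otherwise $\psi_n$ could be lowered. If $\psi_n=\varphi_n$ and $n\ge1$, then $t_{n-1}\ge s_{n-1}\ge s_n\ge t_n$. This proves the first assertion.

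Let $m$ and $m+\ell$ be consecutive indices at which $\psi=\varphi$, with $\ell=\infty$ if $m$ is the last one. Then $t_m\le s_m$, and $t_{m+u}=\rho^ut_m$ for $0\le u<\ell$. Moreover,
$$\sum_{u<\ell}s_{m+u}=\sum_{u<\ell}t_{m+u}\le s_m\sum_{u<\ell}\rho^u. \tag{17}$$
The equality is immediate for finite $\ell$. If it failed for $\ell=\infty$, then $\psi_n-\varphi_n$ would be at least some $\delta>0$ for all $n>m$. In that case $\psi_n-\delta(1-\rho^{n-m})_+$ would be a smaller admissible sequence.

Suppose first that $\ell>1/(2\kappa)$. By (16), at least $1/(2\kappa)$ terms on the left of (17) are at least $s_m/2-\beta$. The right side is at most $s_m/(16\kappa)$. Thus $s_m\le3\beta$. For $m\le n<m+\ell$, both $s_n$ and $t_n$ then lie in $[0,3\beta]$, and $\psi_n-\varphi_n\le s_m/(16\kappa)$.

Suppose next that $\ell\le1/(2\kappa)$. For $u<\ell$, we have $1-\rho^u\ge1-e^{-16\kappa u}\ge\frac32\kappa u$. By (16) and (17),
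$$\tfrac32\kappa s_m\sum_{u<\ell}u\le\sum_{u<\ell}(s_m-s_{m+u})\le\kappa s_m\sum_{u<\ell}u+\ell\beta.$$
Hence $\kappa(\ell-1)s_m\le4\beta$, and (16) gives $s_m-s_{m+\ell-1}\le5\beta$. For $m\le n<m+\ell$, both $s_n$ and $t_n$ lie in $[s_{m+\ell-1},s_m]$. Therefore $|t_n-s_n|\le5\beta$ and $\psi_n-\varphi_n\le5\beta\ell\le3\beta/\kappa$. ∎

*Proof of Theorem 4.* We keep the notation of the proof of Theorem 1. Recall that $s_n\ge0$ is non-increasing and $|s_n-\Delta_n|\le C\lambda\varepsilon$.

**Large steps.** Suppose $\lambda>1/128$. We show that $\omega=\varphi$ is the curve of a convex $2$-smooth function, which suffices because $2\le256\lambda$.

Let $H(u)=u^2-\frac14$ for $|u|\le\frac12$, and $H(u)=|u|-\frac12$ otherwise. This function is convex and $2$-smooth. Gradient descent with step size $1$, started at $k+\frac12$, moves down to $\frac12$ and then alternates between $\pm\frac12$. Its curve is $(k-n)_+$.

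Put $c_k=s_{k-1}-s_k$ and $s_\infty=\lim s_n$, and define on $\ell^2$
$$F(x)=\varphi_0+\sqrt{s_\infty}\,x(0)+\sum_{k\ge1:\,c_k>0}c_k\Big[H\Big(k+\tfrac12+\frac{x(k)}{\sqrt{c_k}}\Big)-k\Big].$$
The $k$th term has absolute value at most $\sqrt{c_k}\,|x(k)|$, and $\sum c_k<\infty$. So $F$ is well defined, convex and $2$-smooth. Its curve from $x=0$ is $\varphi_0-s_\infty n-\sum_kc_k\min\{n,k\}=\varphi_n$.

From now on, assume $\lambda\le1/128$.

**Step 1: progress decays slowly.** Fix $m$. By Theorem 2, $G_n\le\bar G:=G_m+C\lambda\varepsilon$ for all $n\ge m$. Smoothness then gives $\sqrt{D_{m,m+k}}\le\lambda\big(k\sqrt{\bar G}+\sqrt{k\varepsilon}\big)$, so
$$G_{m+k}\ge G_m-2\sqrt{\bar G\,D_{m,m+k}}\ge G_m-3\lambda k\bar G-\lambda\varepsilon.$$
For $1\le k\le1/(4\lambda)$, it follows from (6) that
$$\Delta_{m+k}\ge G_m-4\lambda k\bar G-2\lambda\varepsilon\ge(1-4\lambda k)\Delta_m-C\lambda\varepsilon.$$
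Hence (16) holds for these $k$, with $\kappa=4\lambda$ and $\beta=C\lambda\varepsilon$. For larger $k$ it holds because $s\ge0$.

Lemma 3 provides $\psi$ and its decrements $t_n$. Writing $\chi_n=t_n-t_{n+1}$, we have
$$0\le\chi_n\le64\lambda t_n\le\tfrac12t_n,\qquad|t_n-\Delta_n|\le C\lambda\varepsilon,\qquad0\le\psi_n-\varphi_n\le C\varepsilon. \tag{18}$$

**Step 2: spreading the corners.** One further correction is needed to meet the hypothesis of Lemma 1. Put $r_n=q_n-D_n/2$. By (3), $D_n\le4\lambda\min\{p_n,r_n\}$. By (6), (7) and (18), we can fix $\alpha=C\lambda\varepsilon\ge\lambda\varepsilon$ such that for all $n$,
$$|\chi_n-(p_n+2r_n+p_{n+1})|\le\alpha,\qquad G_n\le8t_n+\alpha. \tag{19}$$
Also, $p_n+r_n\le p_n+q_n=\mathbb E\langle d_n,g_n\rangle+\nu_n\le\sqrt{G_nD_n}+\alpha$. Therefore
$$(p_n+r_n)^2\le8\lambda(8t_n+\alpha)\min\{p_n,r_n\}+2\alpha^2. \tag{20}$$

Define
$$z_n=\tfrac14\min\{\chi_n,\alpha\},\qquad z_{-1}=0,\qquad\omega_n=\psi_n+z_{n-1}.$$
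By Theorem 1 and (18), $a-\omega\in\mathcal R(C\varepsilon)$. The decrements $u_n=\omega_n-\omega_{n+1}=t_n+z_{n-1}-z_n$ satisfy
$$u_n\ge\tfrac12t_n,\qquad u_n-u_{n+1}=(\chi_n-\alpha)_++z_{n-1}+2z_n+z_{n+1}.$$
Thus $\omega$ is convex and non-increasing.

Next set
$$p_n'=(p_n-2\alpha)_+,\qquad r_n'=\tfrac12\big((\chi_n-\alpha)_+-p_n'-p_{n+1}'\big).$$
If $p_n'+p_{n+1}'>0$, then (19) gives $p_n'+p_{n+1}'\le p_n+p_{n+1}-2\alpha\le\chi_n-\alpha$. So $r_n'\ge0$ in all cases. Inequality (19) also gives $|r_n'-r_n|\le3\alpha$. Let
$$P_n=p_n'+z_n+\tfrac12z_{n-1},\qquad R_n=r_n'+\tfrac14(z_n+z_{n-1}).$$
Direct substitution shows that
$$u_n-u_{n+1}=P_n+2R_n+P_{n+1}. \tag{21}$$
We claim that, in addition,
$$(P_n+R_n)^2\le C\lambda t_n\min\{P_n,R_n\}. \tag{22}$$

If $\chi_n\le\alpha$, then $p_n'=r_n'=0$, so $R_n\le P_n\le4R_n$. By (18), $z_n\le16\lambda t_n$ and $z_{n-1}\le32\lambda t_n$. Hence $R_n\le12\lambda t_n$, and (22) follows.

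If $\chi_n>\alpha$, then $z_n=\alpha/4\ge z_{n-1}$. Consequently, $P_n$ and $R_n$ are within absolute constant factors of $p_n+\alpha$ and $r_n+\alpha$, respectively. In this case $\alpha\le64\lambda t_n\le t_n$, so (20) gives
$$(p_n+r_n+2\alpha)^2\le C\lambda t_n\big(\min\{p_n,r_n\}+\alpha\big).$$
This again implies (22).

**Step 3: the function on the line.** Put $v_n=\sqrt{u_n+P_n}$, $y_0=0$ and $y_{n+1}=y_n-v_n$. By (21),
$$v_n^2-v_{n+1}^2=2(P_n+R_n)\ge0.$$
Since $v_n^2\ge t_n/2$ and $v_n(v_n-v_{n+1})\le2(P_n+R_n)$, inequality (22) yields
$$(v_n-v_{n+1})^2\le2\Lambda\min\{P_n,R_n\},\qquad\text{with }\Lambda=C\lambda.$$
This also holds when $v_n=0$, as then $v_{n+1}=0$. Moreover,
$$\omega_{n+1}-\omega_n-v_n(y_{n+1}-y_n)=P_n,$$
$$\omega_n-\omega_{n+1}-v_{n+1}(y_n-y_{n+1})\ge u_n-\tfrac12(v_n^2+v_{n+1}^2)=R_n.$$
Thus each pair of consecutive triples $(y_n,v_n,\omega_n)$ satisfies the hypothesis of Lemma 1 on $\mathbb R$ with constant $\Lambda$.

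Use the resulting interpolant on each interval $[y_{n+1},y_n]$. Values and derivatives agree at common endpoints. Extend the function affinely to the right of $y_0$. If $y_n$ has a finite limit, then $v_n\to0$, and we extend by a constant to the left of that limit.

The function so obtained has a non-decreasing $\Lambda$-Lipschitz derivative, so it is convex and $C\lambda$-smooth. Gradient descent from $y_0$ with step size $1$ visits the points $y_n$, and its curve is $\omega$. ∎
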